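# Perfect Conditional Generative Models Do Not Close the Gap to Intrinsic Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen, Gu and Evans (2020) used conditional generative models to bound the adversarial robustness achievable on image distributions, and found that trained classifiers fall far short of the bound. They left open whether better methods could close this gap. We prove that, in general, even a perfect generative model does not suffice. We allow a classifier unlimited computation and adaptive access to the true generators, their likelihoods and their posterior samplers. We then construct two-class Lipschitz models on $[0,1]^n$ for which a linear classifier is perfectly robust in distribution and the optimal robust accuracy is at least $1-e^{-\sqrt n}$. Nevertheless, every classifier making quasi-polynomially many queries performs at chance level, even against perturbations smaller by a factor $n^{\Omega(1/\log\log n)}$. Coming within any fixed constant factor of the optimal radius takes $2^{n^{\Omega(1)}}$ queries. The same bounds hold for estimating the optimal robust accuracy. No complexity assumption is used.

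## 1 Introduction

Concentration of measure forces every imperfect classifier on certain distributions to have adversarial examples (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019a). To test whether this explains the failures seen in practice, Zhang et al. (2020) studied data produced by Lipschitz conditional generators. Their trained classifiers were fairly robust to perturbations that stay on the image manifold. Against unconstrained perturbations, the same classifiers were far below the limit given by Gaussian isoperimetry. This raised two questions. Is there a better way to build robust classifiers, or is there another obstruction? And can a generative model determine the true limit, rather than only bound it?

In this setting the data distribution is known exactly, so it is natural to use the generator in the classifier itself. Many defenses do so. They project onto its range, compare class likelihoods, denoise with its score, or train on its samples. Two facts support this approach. Without an adversary, one likelihood evaluation per class gives the Bayes classifier. With an adversary of strength $\epsilon$, the nearest-manifold rule is perfect whenever the class manifolds are more than $2\epsilon$ apart. One might therefore expect that only modeling error and the cost of inference stand in the way.

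We show that the gap can remain after both are removed. Our contributions are as follows.

- We formalize classifiers with access to a perfect conditional generative model, in a way that covers the defenses above and adaptive combinations of them (Section 3).
- We prove that such classifiers can lose an almost polynomial factor in the perturbation radius. This happens even when the classes are well separated after removing an exponentially small fraction of the data. Estimating the robustness limit is just as hard (Theorem 4.1).
- We prove that a constant-factor loss persists when the classifier may ask *arbitrary* questions about each class generator separately (Theorem 4.2).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $d_H$ for Hamming distance, and $\nu_d$ for the standard Gaussian measure on $\mathbb R^d$. The symbol $\log$ denotes the base-two logarithm. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

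## 2 Related Work

Besides Zhang et al. (2020), concentration-based limits were estimated for image data by Mahloujifar et al. (2019b) and Prescott et al. (2021). Bhagoji et al. (2019) and Pydi and Jog (2020) expressed the optimal two-class robust accuracy through optimal transport. These works study the value of the limit. We ask whether access to the distribution allows one to find it or attain it.

Schmidt et al. (2018) showed that robustness can require more samples. Bubeck et al. (2019) and Degwekar et al. (2019) proved statistical-query and cryptographic lower bounds. Those results concern learners that see samples or statistical queries, or that run in polynomial time. They do not apply to a classifier that can evaluate likelihoods or project onto the class manifolds at test time.

Generative defenses include manifold projection (Samangouei et al., 2018), likelihood comparison (Schott et al., 2019; Chen et al., 2024), denoising (Nie et al., 2022; Carlini et al., 2023), and training on generated data (Gowal et al., 2021). The closest negative result is due to Fetaya et al. (2020). They showed that the likelihood classifier of a model that is close to the truth in KL divergence can be fooled. Here the model is exact, and the lower bound holds for every decision rule.

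Our proof borrows several ideas. Behnezhad, Roghani and Rubinstein (2023) proved exponential query lower bounds for approximate matching using a hierarchy of small "delusive" vertex classes. Our hubs follow their idea. We choose the edge probabilities so that small trees carry exactly no information about the top level, which lets us work inside a fixed, known graph and apply the lifting theorem of Chattopadhyay et al. (2021). Our embedding into the cube combines the nearest-codeword reduction of Arora et al. (1997) with uniform measures on cosets, as in Khot and Naor (2006).

## 3 Preliminaries

A *model* is a pair $g=(g_0,g_1)$ of generators $g_i:\mathbb R^d\to[0,1]^n$. The two classes are equally likely, and class $i$ has law $\mu_i=(g_i)_*\nu_d$.

**Definition 3.1.** The *robust accuracy* of a possibly randomized classifier $f$, and the *intrinsic robustness* of $g$, are
$$\mathrm{Acc}^\epsilon_g(f)=\frac12\sum_{i\in\{0,1\}}\mathbb E_{x\sim\mu_i}\inf_{\|x'-x\|\le\epsilon}\Pr[f(x')=i],\qquad \mathrm{Rob}^\epsilon(g)=\sup_f\mathrm{Acc}^\epsilon_g(f).$$

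The adversary does not see the classifier's coins, which only strengthens our lower bounds. This label-based accuracy is the one measured in the experiments of Zhang et al. (2020). Remark 4.4 relates it to their error-region definition.

**Definition 3.2.** An algorithm is *$B$-bounded* if it accesses $g$ through at most $B$ adaptive queries of the following kinds. Its computation is unrestricted.

1. *Generation.* Given $i$ and $z$, it receives $g_i(z)$.
2. *Inference.* It gives $i$ and $B$-Lipschitz functions $\psi_1,\dots,\psi_n:[0,1]\to[-B,B]$. Put $\Psi(x)=\sum_j\psi_j(x_j)$ and $Z=\mathbb E_{z\sim\nu_d}e^{\Psi(g_i(z))}$. It receives $\ln Z$ plus independent uniform noise in $[-1/B,1/B]$, and an exact sample from the law $Z^{-1}e^{\Psi(g_i(z))}\nu_d(dz)$.

For an image $x$, the choice $\psi_j(t)=-(t-x_j)^2/(2\sigma^2)$ is allowed for every $\sigma\ge B^{-1/2}$. It gives the class likelihood of $x$ at noise level $\sigma$, together with a posterior sample. Averaging such samples approximates the denoiser and the score. Small $\sigma$ approximates projection onto the class manifold. Any training procedure that uses at most $B$ generated images is also $B$-bounded.

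## 4 Main Theoretical Results

Our main theorem shows that bounded algorithms can neither attain nor estimate the intrinsic robustness.

**Theorem 4.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $n$ be sufficiently large, let $B$ be an integer with $n\le B\le 2^{n^{c_1}}$, and put*
$$C=n^{c_2/\log\log B}.$$
*There exist $\epsilon>0$, $d\le n$, and finitely supported distributions $\mathcal D_{\rm sep},\mathcal D_{\rm mix}$ over models with $\epsilon$-Lipschitz generators, such that:*

*(a) For each of these models, the classifier $\mathbf 1[x_n>1/2]$ outputs $i$ on the entire range of $g_i$.*

*(b) Every model in $\mathcal D_{\rm sep}$ has $\mathrm{Rob}^{C\epsilon}(g)\ge1-e^{-\sqrt n}$, witnessed by a deterministic classifier. Every model in $\mathcal D_{\rm mix}$ has $\mathrm{Rob}^{\epsilon}(g)\le\frac12+\frac1B$.*

*(c) Every $B$-bounded classifier $f$ satisfies*
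$$\mathbb E_{g\sim\mathcal D_{\rm sep}}\,\mathrm{Acc}^\epsilon_g(f)\le\frac12+\frac1B.$$

*(d) No $B$-bounded algorithm distinguishes $\mathcal D_{\rm sep}$ from $\mathcal D_{\rm mix}$ with advantage greater than $1/B$.*

The proof is in Appendix A. For $B\approx n^{\log n}$, the loss is $C=n^{\Omega(1/\log\log n)}$. For any fixed $C>1$, one may take $B\approx2^{n^\beta}$ with $\beta=\beta(C)>0$.

The attack moves a typical point of one class halfway towards an atypical point of the other. The classifier may be able to recover both endpoints, but it must still decide which is the atypical one. We make this depend on hidden vertex types in a large graph. These types determine whether the classes can be matched to each other, yet they are almost independent of any small part of the graph. This gives a constant-factor gap in the radius. Substituting the construction into itself multiplies the gaps, while inference queries remain answerable by passing short messages.

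For a constant-factor gap, the form of the queries does not matter.

**Theorem 4.2.** *There is an absolute constant $C>1$ for which the conclusions of Theorem 4.1 also hold against algorithms that adaptively ask $B$ arbitrary yes/no questions, each about $g_0$ alone or about $g_1$ alone.*

In particular, this covers every classifier that computes a score of polynomial bit length from each class generator and compares the scores, however they are defined.

**Remark 4.3.** The loss cannot exceed $O(\sqrt n)$, by the standard smoothing argument (Cohen et al., 2019). Suppose $\mathrm{Rob}^R(g)\ge1-\eta$ with $R\ge1$, and put $\sigma=R/(2\sqrt n)$. Gaussian noise of level $\sigma$ has norm at most $R$ except with probability $e^{-n/2}$. So the likelihood rule for noisy data has error at most $\eta'=\eta+e^{-n/2}$. By Cauchy–Schwarz, adding the noise and applying this rule has robust error at most $\sqrt{e\eta'}$ at radius $\sigma$. For $B$ a large enough polynomial, two queries implement the rule up to the oracle's precision.

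**Remark 4.4.** Zhang et al. measure errors against a ground truth $f^*$. For a model in $\mathcal D_{\rm sep}$, let $f^*$ be the classifier from (b). At radii up to $C\epsilon$, their adversarial risk and ours then differ by at most $e^{-\sqrt n}$ for every deterministic classifier. By (a), a linear classifier has in-distribution adversarial risk at most $e^{-\sqrt n}$.

They also restrict to classifiers with risk at least $\alpha$. To accommodate this, append $n^2$ coordinates equal to $\Phi(z_0)$, where $z_0$ is a new latent variable and $\Phi$ is the Gaussian distribution function. Flip $f^*$ wherever the mean of these coordinates is at most $\alpha$. The result has risk $\alpha$ and adversarial risk at most $\alpha+n^{-1/2}$ at radius $C\epsilon\le\sqrt n$. The Lipschitz constant grows, but (c) is unaffected, since the new coordinates are independent and have a known law. Thus the gap occurs even when their intrinsic robustness is nearly $1-\alpha$.

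## 5 Conclusions

A perfect conditional generative model makes optimal standard classification immediate. It does not do so for robust classification, and it need not reveal how much robustness is possible. This obstruction is independent of modeling error and of the cost of inference. Our models also show the pattern reported by Zhang et al. (2020): robustness is easy on the manifold and unattained off it.

These are worst-case results, and we do not claim that natural images contain this structure. The generators have descriptions of size $2^{\mathrm{poly}(\log B)}$, so the theorems do not restrict algorithms that read the whole model. For polynomial budgets, the worst-case loss lies between $n^{\Omega(1/\log\log n)}$ and $O(\sqrt n)$. Its exact order remains open.

## A Proofs of the Main Theorems

Throughout, $k$ is a sufficiently large integer. Protocols are between two players, numbered $0$ and $1$, who share public coins.

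### A.1 Cited results

**Fact A.1** (Lazebnik and Ustimenko, 1995). For every prime power $D$ and odd $j\ge3$, there is a $D$-regular graph with $2D^j$ vertices and girth at least $j+5$.

**Fact A.2** (Birkhoff, 1957). For nonzero nonnegative vectors with the same support, let $\mathsf d(\psi,\psi')=\max\ln(\psi/\psi')-\min\ln(\psi/\psi')$, taken over that support. Suppose a matrix $\mathsf K$ has entries in $[\rho,1]$ after a positive rescaling of its columns. Then $\mathsf d(\mathsf K\psi,\mathsf K\psi')\le(1-\rho)\mathsf d(\psi,\psi')$. Moreover, $\mathsf d(\mathsf K\psi,\mathsf K\psi')\le2\ln(1/\rho)$ even if the supports differ.

**Fact A.3** (Chattopadhyay et al., 2021, Theorem 1.2). Consider a search problem on $N'$ bits, with $N'$ large. Suppose each bit is given as the inner product of two vectors in $\mathbb F_2^\ell$, one held by each player, where $\ell$ is at least a large absolute constant times $\log N'$. A protocol that solves the problem with $b$ bits and error $1/10$ yields a randomized decision tree that solves it with $O(b+1)$ queries and error $1/3$.

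**Fact A.4** (assignment testers; Ben-Sasson et al., 2006; Dinur, 2007). There is an absolute $\delta\in(0,1)$ with the following property. Every Boolean circuit has a polynomial-size list of constraints, each on $O(1)$ input or auxiliary bits, such that:

- every accepted input extends to an assignment satisfying all constraints;
- every assignment whose input part has relative distance at least $1/8$ from all accepted inputs violates at least a $\delta$ fraction of the constraints.

### A.2 A graph with hidden types

Put $\theta=1/(8k)$. For $j\in[k]$ and $s\in\{+,-\}$, introduce *types* $u_j^s,w_j^s,h_j^s$ of level $j$. Add two types $t^+,t^-$ of level $k+1$. The *hubs* $h_j^s$ have weight $\omega=\theta$, and all other types have weight $\omega=1$. Write the total weight $4k+9/4$ as $1/p$, and let $Z_j$ be the set of types of level at least $j$.

We define two experiments. In the *separated* experiment, $u_{k+1}^s$ means $t^s$. In the *mixed* experiment, both $u_{k+1}^+$ and $u_{k+1}^-$ mean $t^+$.

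By the intermediate value theorem, there is $\alpha_j\in[1,1/p]$ with
$$\alpha_j+3\theta/\alpha_j=\omega(Z_{j+1})+2\theta.\tag{1}$$
Define a symmetric kernel $\kappa$ by the following entries, for $j\in[k]$ and all signs $s,s'$:
$$\kappa(u_j^s,w_j^s)=\alpha_j,\qquad\kappa(w_j^s,u_{j+1}^s)=\theta/\alpha_j,\qquad\kappa(u_j^s,h_j^s)=1,$$
$$\kappa(h_j^s,h_j^{s'})=1-1/\alpha_j,\qquad\kappa(h_j^s,\tau)=1\quad\text{for }\tau\in Z_{j+1}\setminus\{u_{j+1}^s\}.$$
All other entries are zero. Let $(\mathsf A\psi)(\tau)=\sum_{\tau'}\kappa(\tau,\tau')\omega(\tau')\psi(\tau')$ and $\deg=\mathsf A\mathbf 1$. By (1),
$$\deg(w_j^s)=\alpha_j+\frac{\theta}{\alpha_j}+2(j-1)\theta=\omega(Z_{j+1})+2\theta\Big(1-\frac1{\alpha_j}\Big)+2(j-1)\theta=\deg(h_j^s).\tag{2}$$
All degrees are at most $2/p$. Add $(2/p-\deg(\tau))/\omega(\tau)$ to each diagonal entry to obtain a kernel $\hat\kappa\le3/(p\theta)$. Its operator is $\hat{\mathsf A}\psi=\mathsf A\psi+(2/p-\deg)\psi$.

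Let $V_j$ be the space of functions on types that are constant on $Z_j$. For $j\in[k]$, put
$$\phi_j^s=\alpha_j\mathbf 1_{w_j^s}+\mathbf 1_{h_j^s},\qquad W_j=V_j+\mathrm{span}\{\mathbf 1_{u_j^+},\mathbf 1_{u_j^-},\phi_j^+,\phi_j^-\}.$$
Then $V_j\subset W_j\subset V_{j+1}$, and $V_j\cdot W_j\subset W_j$ under pointwise multiplication.

**Lemma A.5.** *The operator $\hat{\mathsf A}$ preserves each $W_j$. Its restriction to $W_k$ is the same in both experiments.*

*Proof.* Membership in $W_j$ depends only on the values on $Z_j$. We check a spanning set.

The function $\hat{\mathsf A}\mathbf 1$ equals $2/p$. If $\tau$ has level below $j$, then on $Z_j$ the function $\hat{\mathsf A}\mathbf 1_\tau$ is a combination of $\mathbf 1$ and $\mathbf 1_{u_j^\pm}$. On $Z_j$ we also have $\mathsf A\mathbf 1_{u_j^s}=\phi_j^s$.

Finally, $\mathsf A\phi_j^s=\alpha_j\kappa(\cdot,w_j^s)+\theta\kappa(\cdot,h_j^s)$. This equals $\theta$ on all of $Z_{j+1}$: the first term supplies the value at $u_{j+1}^s$, and the second supplies it elsewhere. It equals $0$ at $w_j^\pm$ and $\theta-\theta/\alpha_j$ at $h_j^\pm$. Hence
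$$\mathsf A\phi_j^s=\theta-\frac\theta{\alpha_j}(\phi_j^++\phi_j^-)\quad\text{on }Z_j\setminus\{u_j^+,u_j^-\}.$$
The diagonal correction only rescales $\mathbf 1_{u_j^s}$ and, by (2), $\phi_j^s$. This proves invariance.

The two versions of $\kappa$ differ only between $\{w_k^\pm,h_k^\pm\}$ and $\{t^\pm\}$, and the degrees at levels up to $k$ agree. Since $\mathsf A\phi_k^s=\theta$ at $t^\pm$ in both, the images of the spanning set of $W_k$ agree. ∎

Let $D$ be the least power of two above $10^5p^{-5}\theta^{-2}$, and set
$$\rho=\frac p{4D},\qquad\Lambda=\lceil10k/\rho\rceil,\qquad K=\rho+\frac{p\theta}6\hat\kappa.$$
Both $K$ and $1-K$ have entries in $[\rho,1]$. By Fact A.1, fix a $D$-regular graph $H$ of girth greater than $2\Lambda+2$ on $N=2D^{2\Lambda+1}$ vertices. Then $N$ is a power of two, and $D$ and $\log N$ are at most $\mathrm{poly}(k)$.

Give the vertices independent types with law $p\omega$. Then declare each edge *open* independently, with probability $K(\tau,\tau')$ if its endpoints have types $\tau,\tau'$. Vertices of type $u_1^+$ are *sources*, and those of type $u_1^-$ are *sinks*. Let $\zeta$ be the string with one bit per edge, indicating whether it is open, and two bits per vertex, indicating whether it is a source and whether it is a sink.

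Consider a rooted subtree of $H$, with prescribed values for its edge bits and some of its vertex bits. Its *likelihood* $L(\tau)$ is the probability of these values given that the root has type $\tau$.

**Lemma A.6.** *If the tree has fewer than $2^{j-1}$ vertices, where $2\le j\le k$, then $L\in W_j$, and $L$ is the same in both experiments. In particular, $L(t^+)=L(t^-)$.*

*Proof.* We have $L=\iota\cdot\prod_c\mathsf K_cL_c$, where $c$ ranges over the children of the root. Here $\iota\in V_2$ indicates the types consistent with the root's bits, and $\mathsf K_c$ integrates the kernel $K$ or $1-K$ against $p\omega$. Each $\mathsf K_c$ is a linear combination of $\hat{\mathsf A}$ and the averaging operator, so Lemma A.5 applies to it.

Induct on the number of vertices. A single vertex has $L=\iota\in W_j$. Otherwise $j\ge3$, and at most one child subtree has $2^{j-2}$ or more vertices. Its factor lies in $W_j$. Every other factor lies in $W_{j-1}\subset V_j$, so the product lies in $W_j$. The same induction gives equality across experiments. ∎

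**Lemma A.7.** *A randomized decision tree reading at most $Q=2^{k-2}$ bits of $\zeta$ has advantage at most $2^{-k}$ in each of these tasks:*

*(i) distinguishing the two experiments;*

*(ii) for a fixed vertex $v$, distinguishing the separated experiment conditioned on $v$ having type $t^+$ from the same experiment conditioned on type $t^-$.*

*Proof.* It suffices to compare the probabilities of each fixed outcome of at most $Q$ bits. Outcomes that make a vertex both a source and a sink never occur, and we ignore them.

In the graph of queried edges, the ball of radius $\Lambda$ around a vertex $v$ is a tree with at most $Q+1$ vertices. Let $L_v$ be its likelihood. Let $L_v^\xi$ be the likelihood when the vertices at depth $\Lambda$ have fixed types $\xi$, consistent with their bits. The distance $\mathsf d$ is subadditive over pointwise products. Applying Fact A.2 along each edge gives
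$$\mathsf d(L_v,L_v^\xi)\le 2Q\ln(1/\rho)(1-\rho)^{\Lambda-1}\le\eta:=2^{-4k}.\tag{3}$$

For (ii), the probability of the outcome given that $v$ has type $\tau$ is $\sum_\xi c(\xi)L_v^\xi(\tau)$, with coefficients $c(\xi)\ge0$ independent of $\tau$. By (3) and Lemma A.6, its values at $t^+$ and $t^-$ agree within a factor $e^\eta$.

For (i), reveal the vertex bits first. They have the same law in both experiments. Then reveal the edges one at a time. For the next edge $vv'$, the balls around $v$ and $v'$ in the graph of earlier edges are disjoint trees, by the girth condition. Condition on their boundary types and apply (3). The conditional probability of the prescribed edge bit is within a factor $e^{2\eta}$ of
$$\frac{\langle L_v,\mathsf KL_{v'}\rangle}{\langle L_v,\mathbf 1\rangle\langle L_{v'},\mathbf 1\rangle},$$
where $\mathsf K$ is the operator for that bit and inner products use $p\omega$. By Lemmas A.5 and A.6, this ratio is the same in both experiments. So the outcome probabilities agree within a factor $e^{4\eta Q}$. ∎

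### A.3 A matching and an obstruction

Write $v\to v'$ if one of the following holds:

- $v=v'$, and this vertex is neither a source nor a sink;
- $vv'$ is an edge of $H$, $v$ is a sink, and $v'$ is a source;
- $vv'$ is an open edge, $v$ is not a sink, and $v'$ is not a source.

Let $V$ be the vertex set, and let $T^\pm$ be the set of vertices of type $t^\pm$.

**Lemma A.8.** *(i) In the separated experiment, let $P$ be the set of non-hub vertices of sign $+$, and let $P'=\{v':v\to v'\text{ for some }v\in P\}$. Then $\mathbb E|P|-\mathbb E|P'|\ge pN/2$.*

*(ii) In the separated experiment, there are sets $S^\pm\subset T^\pm$ of size $\min(|T^+|,|T^-|)$ and a bijection $\sigma:V\setminus S^+\to V\setminus S^-$ such that $v\to\sigma(v)$ fails for at most $pN/16$ vertices in expectation. In the mixed experiment, the same holds with $S^\pm=\emptyset$.*

*Proof.* (i) A member of $P'$ is a non-source vertex of $P$, a hub, or a non-hub vertex of sign $-$ with an open edge to $P$. The expected numbers of sources and hubs are $pN$ and $pN/4$. Since $K=\rho$ between non-hub types of opposite signs, the last group has expected size at most $ND\rho=pN/4$.

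(ii) Consider consecutive types $\tau,\tau'$ in the chain
$$u_{k+1}^-,\ w_k^-,\ u_k^-,\ \dots,\ w_1^-,\ u_1^-,\ u_1^+,\ w_1^+,\ \dots,\ u_k^+,\ w_k^+,\ u_{k+1}^+.$$
The pairs $v\to v'$ of these types form a bipartite graph. Its mean degree $\Delta$ is $DpK(\tau,\tau')$, or $Dp$ for the sink–source pair. In either case $\Delta\ge Dp^3\theta^2/6\ge(128/p)^2$.

Give each edge the reciprocal of the larger of its endpoint degrees. This is a fractional matching. Given that an edge is present, these degrees are independent, each equal to one plus a binomial of mean at most $\Delta$. Their maximum has mean at most $1+\Delta+\sqrt\Delta$. By Jensen's inequality and integrality of bipartite matchings, there is a matching of expected size at least
$$\frac{Np\Delta}{1+\Delta+\sqrt\Delta}\ge Np\Big(1-\frac p{64}\Big).$$

Take the union of these $4k+1\le1/p$ matchings, and map each hub to itself. In the mixed experiment, also map each vertex of $T^-$ to itself. This is a partial injection from $V\setminus S^+$ to $V\setminus S^-$. Since $\mathbb E\big||T^+|-|T^-|\big|\le\sqrt N$, it misses at most $pN/64+\sqrt N\le pN/16$ vertices in expectation. Extend it arbitrarily to a bijection. ∎

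In the separated experiment, let $q_0$ be uniform on the $N$ pairs
$$\{(v,\sigma(v)):v\notin S^+\}\cup\{(v,v):v\in S^+\}.$$
Define $q_1$ in the same way, with the second set replaced by $\{(v,v):v\in S^-\}$. Then $q_0$ has a uniform first marginal, and $q_1$ has a uniform second marginal. In the mixed experiment, let $q$ be uniform on the pairs $(v,\sigma(v))$. Both of its marginals are uniform. Under each of the three laws, $\to$ fails with expected probability at most $p/16$.

### A.4 Splitting the graph between two players

Let $\ell$ be a large constant multiple of $\log N$. For each bit of $\zeta$, independently draw a uniform pair of nonzero vectors in $\mathbb F_2^{\ell+2}$ whose inner product is that bit. Give the first *share* to player $0$ and the second to player $1$.

**Lemma A.9.** *Let $\beta=2^{-k/4}$. A protocol with at most $1/\beta$ bits has advantage at most $\beta$ in distinguishing the two experiments. In the separated experiment, it also has advantage at most $\beta$ in deciding whether a publicly given pair was drawn from $q_0$ or from $q_1$.*

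*Proof.* We first bound its advantage in the two tasks of Lemma A.7. Let $\mathrm{acc}(\zeta)$ be its acceptance probability on random shares of $\zeta$. Consider the search problem of finding a multiple of $\beta/8$ in $[0,1]$ within $\beta/4$ of $\mathrm{acc}(\zeta)$.

Given arbitrary shares in $\mathbb F_2^\ell$, the players append $(1,0)$ and $(0,1)$ respectively. They then apply $U$ and $U^{-\top}$, using a fresh public random invertible matrix $U$ for each bit. This action is transitive on pairs of nonzero vectors with a given inner product, so it produces correctly distributed shares. Repeating the protocol $O(\beta^{-2})$ times solves the search problem with $O(\beta^{-3})$ bits and error $1/10$.

Apply Fact A.3 and take the median of $O(k)$ runs. This gives a decision tree with $O(k2^{3k/4})\le2^{k-2}$ queries and error at most $\beta/8$. Let it accept with probability equal to its output. Its acceptance probability is within $3\beta/8$ of $\mathrm{acc}(\zeta)$ for every $\zeta$. By Lemma A.7, the protocol has advantage at most $3\beta/4+2^{-k}\le\beta$.

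Now let $\mathrm{acc}_v$ be the acceptance probability, given the shares, on the public pair $(v,v)$. The common part of $q_0$ and $q_1$ cancels, so the advantage between them is
$$\frac1N\Big|\mathbb E\Big[\sum_{v\in S^+}\mathrm{acc}_v-\sum_{v\in S^-}\mathrm{acc}_v\Big]\Big|.$$
Replacing $S^\pm$ by $T^\pm$ changes this by at most $N^{-1/2}$. By task (ii), each vertex then contributes at most $p\beta/N$. The total is at most $p\beta+N^{-1/2}\le\beta$. ∎

The *record* of $v$ held by player $i$ lists the names of $v$ and its neighbors, that player's shares of their vertex bits, and that player's shares of the edges at $v$. A circuit of size $\mathrm{poly}(k)$ decides $v\to v'$ from player $0$'s record of $v$ and player $1$'s record of $v'$.

### A.5 Creating and amplifying a gap in distance

**Definition A.10.** An *$(m,a,b,\gamma)$-gadget* consists of a separated and a mixed experiment, each with finitely many outcomes. Each gives a secret to each player. By a rule common to both experiments, the secrets determine maps $G_0,G_1$ from seeds of fewer than $m$ bits to $\{0,1\}^m$. Let $\lambda_i$ be the law of $G_i$ on a uniform seed.

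The separated experiment also produces sets $\Gamma_0,\Gamma_1\subset\{0,1\}^m$ and laws $\pi_0,\pi_1$ on pairs $(x,y)$. The mixed experiment produces a coupling $\pi$ of $\lambda_0$ and $\lambda_1$. We require:

1. The first marginal of $\pi_0$ is $\lambda_0$, and the second marginal of $\pi_1$ is $\lambda_1$.
2. Always $d_H(\Gamma_0,\Gamma_1)\ge b$, and $\mathbb E\lambda_i(\Gamma_i)\ge1-\gamma$ for both $i$.
3. Under each of $\pi_0,\pi_1,\pi$, the expected probability that $d_H(x,y)>a$ is at most $\gamma$.
4. Protocols with at most $1/\gamma$ bits have advantage at most $\gamma$ between the two experiments, and between a public pair from $\pi_0$ and one from $\pi_1$.

The next lemma turns any circuit into a gap in Hamming distance. Let $\delta$ be the constant of Fact A.4.

**Lemma A.11.** *Let $R(x,y)$ be a circuit with $|x|=|y|$. There are $a\ge1$ and maps $E_0(x,e),E_1(y,e)$ between binary strings, with all lengths polynomial in the size of $R$, such that:*

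- *if $R(x,y)=1$, some $e^*$ satisfies $d_H(E_0(x,e),E_1(y,e+e^*))\le a$ for all $e$;*
- *if $R(x,y)=0$, then $d_H(E_0(x,e),E_1(y,e'))\ge(1+\delta)a$ for all $e,e'$.*

*Proof.* Encode $x$ and $y$ separately with a linear code of relative distance $1/4$ and linear length. Apply Fact A.4 to the circuit that accepts exactly the encodings of pairs with $R=1$. The encoding of a pair with $R=0$ is $1/8$-far from every accepted input.

Let $a$ be the number of constraints. The vector $e$ has a coordinate $e_{c,\alpha}$ for each constraint $c$ and each satisfying assignment $\alpha$ of its variables. For a variable $z$ of $c$, put $e_c(z)=\sum_\alpha\alpha(z)e_{c,\alpha}$. Impose these equations over $\mathbb F_2$:

- $\sum_\alpha e_{c,\alpha}=1$ for each $c$;
- $e_c(z)$ equals the encoded input bit, if $z$ is an input variable;
- $e_c(z)=e_{c'}(z)$, if $c$ and $c'$ share an auxiliary variable $z$.

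The system has the form $\Theta e=\beta_0(x)+\beta_1(y)$ for a fixed matrix $\Theta$. If $R=1$, a satisfying assignment gives a solution $e^*$ of weight $a$.

If $R=0$, any solution defines an assignment through the values $e_c(z)$. Every constraint has a block of odd weight, and a block of weight one means that the constraint is satisfied. So every solution has weight at least $(1+2\delta)a$.

Let $E_i(\cdot,e)$ consist of $e$ followed by $2a$ copies of $\Theta e+\beta_i(\cdot)$. Two outputs are at distance at least $2a$ unless $e+e'$ solves the system, in which case their distance is its weight. ∎

**Lemma A.12.** *There is an absolute $c_3\ge1$ such that, for all large $k$, an $(m,a,(1+\delta)a,2^{-k/5})$-gadget exists with $k\le m\le k^{c_3}$ and $a\ge1$, in which $G_i$ depends only on player $i$'s secret.*

*Proof.* Take $n_0=\lceil256k/p^2\rceil$ independent copies of the split graph. The secrets are the shares. Let $R$ take one record per copy from each player and accept if $\to$ fails in at most $pn_0/8$ copies. Apply Lemma A.11.

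A seed consists of one vertex per copy and a vector $e$. The map $G_i$ applies $E_i$ to player $i$'s records of these vertices and to $e$. Pad the output with zeros so that its length exceeds both $k$ and the seed length.

To draw from $\pi_i$, draw a vertex pair from $q_i$ in each copy, and draw $e$ uniformly. Apply $G_0$ to the first vertices and $e$. Apply $G_1$ to the second vertices and $e+e^*$, where $e^*$ is a fixed function of the records given by Lemma A.11, and is zero if $R=0$. Define $\pi$ in the same way from $q$. The marginals are as required. By Hoeffding's inequality over the independent copies, $R=0$ has overall probability at most $e^{-2n_0(p/16)^2}\le e^{-2k}$. This gives condition 3.

Let $\Gamma_0$ be the set of outputs of $G_0$ on seeds with at least $(\mathbb E|P|/N-p/8)n_0$ vertices in their sets $P$. Let $\Gamma_1$ be the set of outputs of $G_1$ on seeds with at most $(\mathbb E|P'|/N+p/8)n_0$ vertices in their sets $P'$. By Lemma A.8(i), two such seeds have $v\in P$ and $v'\notin P'$ in at least $pn_0/4$ copies. Hence $R=0$. Lemma A.11 and Hoeffding's inequality give condition 2.

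For condition 4, change one copy at a time and generate all other copies from public coins. Given a vertex pair in the remaining copy, the players exchange its two records and compute the output pair. This costs $\mathrm{poly}(k)$ extra bits. Lemma A.9 bounds the total advantage by $n_02^{-k/4}\le2^{-k/5}$. ∎

To amplify the gap, place independent copies of this gadget at the nodes of an $m$-ary tree with $r$ layers. The copies are all separated or all mixed, and each node has its own seed. To compute the new map $G_i$, assign the bit $i$ to the root. A node assigned the bit $c$ applies its own $G_c$ to its seed and assigns the $m$ resulting bits to its children. The outputs of the last layer form the result. There are $J_r=(m^r-1)/(m-1)$ nodes, so the total seed length is less than $m^r$.

**Lemma A.13.** *Starting from an $(m,a,b,\gamma)$-gadget, this construction gives an $(m^r,a^r,b^r,J_r\gamma)$-gadget.*

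*Proof.* Induct on $r$, using $J_r=1+mJ_{r-1}$. A superscript $(j)$ refers to the $j$-th subtree of the root.

Let $\Gamma_i$ be the union of the products $\prod_j\Gamma^{(j)}_{x_j}$ over $x\in\Gamma_i^{\rm root}$. Points of $\Gamma_0$ and $\Gamma_1$ are at distance at least $b^{r-1}$ in each of at least $b$ blocks. A union bound completes condition 2.

To draw from $\pi_i$, first draw $(x,y)\sim\pi_i^{\rm root}$. Then fill the $j$-th pair of blocks as follows.

- If $x_j=y_j$, use one sample from $\lambda^{(j)}_{x_j}$ for both blocks.
- Otherwise, put $c=x_j$ if $i=0$ and $c=y_j$ if $i=1$. Draw $(z^0,z^1)\sim\pi_c^{(j)}$, and use the blocks $(z^{x_j},z^{y_j})$.

Define $\pi$ by using the mixed couplings throughout. The required marginals follow from condition 1 for the root and the subtrees. If the root pair is within distance $a$ and all subtree pairs are within $a^{r-1}$, the result is within $a^r$. A union bound gives condition 3.

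To pass from $\pi_0$ to $\pi_1$, first change the law of the root pair, keeping the rule $c=x_j$. Then change the rule to $c=y_j$, one subtree at a time. At each step, everything other than the changed component can be generated from public coins. The total advantage is at most $\gamma+mJ_{r-1}\gamma$. Changing one component at a time also bounds the advantage between the two experiments. ∎

### A.6 Proof of Theorem 4.1

**The models.** Apply Lemma A.12 with $k=\lceil100\log B\rceil$. Then $\gamma=2^{-k/5}\le B^{-20}$ and $m\le(\log B)^{2c_3}$. Put
$$b=(1+\delta)a,\qquad r=\Big\lfloor\frac{\log n}{10\log m}\Big\rfloor,\qquad M=m^r\le n^{1/10},\qquad T=\Big\lfloor\frac{n-1}M\Big\rfloor.$$
With $c_1=1/(20c_3)$, we have $r\ge1$ and $r\ge\log n/(40c_3\log\log B)$. Choose $c_2=\log(1+\delta)/(160c_3)$, so that $C\le(1+\delta)^{r/4}$.

Take $T$ independent copies of the gadget from Lemma A.13, padding their seeds to $M$ bits. They have at most $n$ nodes in total. For $z\in\mathbb R^M$, let $s(z)$ be its vector of sign bits, and let
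$$\chi(z)=\min\{1,\ M^2\min_j|z_j|\}.$$
For Gaussian $z$, the seed $s(z)$ is uniform and independent of $\chi(z)$, and $\Pr[\chi(z)<1]\le1/M$. Define
$$g_i(z^1,\dots,z^T)=\big(\chi(z^1)G_i^{(1)}(s(z^1)),\ \dots,\ \chi(z^T)G_i^{(T)}(s(z^T)),\ 0,\dots,0,\ i\big),$$
and put $\epsilon=\frac12\sqrt{Ta^r+1}$. Part (a) is immediate.

The function $\chi$ is $M^2$-Lipschitz. If $z$ and $z'$ differ in sign at coordinate $j$, then $\chi(z)+\chi(z')\le M^2|z_j-z_j'|$. So each block of $g_i$, and hence $g_i$ itself, has Lipschitz constant at most $M^{5/2}\le n^{1/4}\le\epsilon$.

**Robustness in the separated experiment.** Call a block of a class-$i$ sample *good* if $\chi=1$ and its string lies in $\Gamma_i$. Over the choice of both model and sample, the blocks are independently good with probability at least $1-2/M$. Call a sample good if at most $3T/M$ of its blocks are not good. By Hoeffding's inequality, this fails with probability at most $e^{-2T/M^2}\le e^{-2\sqrt n}$.

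By Markov's inequality, outside a set of models of probability $2e^{-\sqrt n}$, both classes give mass at least $1-e^{-\sqrt n}$ to good samples. Good samples from different classes have squared distance at least
$$(1-6/M)Tb^r=(1-o(1))(1+\delta)^r(2\epsilon)^2>(2C\epsilon)^2.$$
Classifying by the nearer set of good samples therefore has robust accuracy at least $1-e^{-\sqrt n}$ at radius $C\epsilon$.

**The attack.** Draw $\chi_1,\dots,\chi_T$ independently from the law of $\chi$, and draw $(x^l,y^l)\sim\pi_i^{(l)}$ for each $l\in[T]$. Let $\Pi_i$ be the law of
$$X=(\chi_1x^1,\dots,\chi_Tx^T,0,\dots,0,0),\qquad Y=(\chi_1y^1,\dots,\chi_Ty^T,0,\dots,0,1).$$
Under $\Pi_0$ we have $X\sim\mu_0$, and under $\Pi_1$ we have $Y\sim\mu_1$. The midpoint $\bar X=(X+Y)/2$ is within $\epsilon$ of both points, except with expected probability $n\gamma$. Hence every classifier satisfies
$$\mathbb E\,\mathrm{Acc}_g^\epsilon(f)\le\frac12+\frac12\Big|\Pr_{\Pi_1}[f(\bar X)=1]-\Pr_{\Pi_0}[f(\bar X)=1]\Big|+n\gamma,\tag{4}$$
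where the probabilities include the choice of the model.

In the mixed experiment, the same construction with $\pi$ couples $\mu_0$ and $\mu_1$. Thus $\mathrm{Rob}^\epsilon(g)\le\frac12+\Pr[\|X-Y\|>2\epsilon]$. By Markov's inequality, this is at most $\frac12+\frac1B$ outside a set of models of probability $Bn\gamma\le B^{-18}$.

**Simulating the queries.** We claim that the players can simulate any $B$-bounded algorithm on a public input, using at most $B^{12}$ bits and with total variation error at most $2B^{-4}$.

Both players run the algorithm with public coins. They answer a generation query from the roots downward: at a node assigned $c$, player $c$ announces the output. This takes at most $2n$ bits.

For an inference query, first round each $\chi$ down to a multiple $\bar\chi$ of $B^{-8}$. This changes $\Psi(g_i(z))$ by at most $nB^{-7}\le B^{-6}$ for every $z$. The constant coordinates contribute a known term, and the remaining expectation factors over the $T$ blocks.

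Fix a block. For each possible $\bar\chi$, give output coordinate $j$ the two values $F_j(c)=\psi_j(\bar\chi c)$, for $c\in\{0,1\}$. Now work upward. At a node $v$ whose children, or output coordinates, are $v_1,\dots,v_m$, player $c$ computes
$$\hat F_v(c)=\ln\mathbb E_{x\sim\lambda_{v,c}}\exp\sum_{j=1}^mF_{v_j}(x_j),$$
where $\lambda_{v,c}$ is the law of that node's map $G_c$. Player $c$ knows this law by Lemma A.12. The player announces a rounded value $F_v(c)$ within $B^{-8}$ of $\hat F_v(c)$, using $O(\log B)$ bits. Let $\tilde Z$ be the product over blocks of $\mathbb E_{\bar\chi}e^{F_{\rm root}(i)}$, multiplied by the factor from the constant coordinates. Both players know $\tilde Z$.

To produce a latent sample, the players use public coins to draw the magnitudes $|z_j|$ in each block from their prior, tilted by $e^{F_{\rm root}(i)}$. They then work downward. At a node assigned $c$, player $c$ draws its seed with probability proportional to $\exp\sum_jF_{v_j}(x_j)$, where $x$ is the output on that seed, and announces both the seed and the output.

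The conditional densities telescope, leaving a factor $e^{F_v(c)-\hat F_v(c)}$ at each node. Including the rounding of $\chi$, the sample's density with respect to $\nu_d$ is within a factor $e^{2B^{-6}}$ of $e^{\Psi(g_i(z))}/\tilde Z$. Integrating gives $|\ln\tilde Z-\ln Z|\le2B^{-6}$. So the sample has total variation error at most $4B^{-6}$, and $\ln\tilde Z$ plus the uniform noise has error at most $B^{-5}$. Each query costs $O(nB^8\log B)$ bits. Summing over $B$ queries proves the claim.

**Completing the proof.** We have $B^{12}\le1/(J_r\gamma)$. Apply condition 4 to one of the $T$ blocks at a time, noting that $\bar X$ is computed from the public pairs and public coins. A $B$-bounded algorithm then has advantage at most $n\gamma+4B^{-4}$, both in (4) and between the two experiments.

Finally, obtain $\mathcal D_{\rm sep}$ and $\mathcal D_{\rm mix}$ by conditioning away the exceptional models above. This gives (b). It changes each of the bounds just proved by at most $2e^{-\sqrt n}+B^{-18}$. Since $B\le2^{n^{1/20}}$, the errors sum to less than $1/B$ for large $n$. This proves (c) and (d). ∎

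### A.7 Proof of Theorem 4.2

Repeat the preceding proof with $r=1$ and $C=(1+\delta)^{1/4}$. By Lemma A.12, the whole generator $g_i$ now depends only on player $i$'s secrets. That player can answer any yes/no question about $g_i$ with one bit, so the simulation is exact and uses $B$ bits. The rest of the proof is unchanged. ∎
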